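\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\Th}{\Theta}

\title{\bf A Short Proof of the Strong Turnpike Property for Mean-Field
Linear-Quadratic Control with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
We give a short, self-contained proof of the strong turnpike theorem of Mei,
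Rachev and Wang for mean-field linear-quadratic control with regime switching.
The hypotheses are theirs: the system is stabilizable, the weights are positive
definite, and the random non-homogeneous terms are square integrable on unit
time intervals, uniformly in the interval. After completing the square with the
algebraic Riccati equation, the estimate follows by testing the first-order
condition with the minimizer and with a truncation of it. No differential
Riccati equation or backward stochastic differential equation has to be solved
or estimated. The argument also improves the exponent and shows that the limit
pair is optimal.

\section{Introduction}

On a complete probability space, take a scalar Brownian motion $W$ and an
independent Markov chain $\alpha$ on a finite set $\cM$, with generator
$(\lambda_{ij})$ and initial state $\imath$. Let $(\cF_t)$ and $(\cF^\alpha_t)$
be the augmented filtrations of $(W,\alpha)$ and of $\alpha$, and put
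$\E^\alpha_t=\E[\,\cdot\,|\cF^\alpha_t]$. The state equation is
\begin{equation}\label{state}
\begin{aligned}
dX&=\big(AX+\bar A\E^\alpha_tX+Bu+\bar B\E^\alpha_tu+b\big)dt\\
&\quad+\big(CX+\bar C\E^\alpha_tX+Du+\bar D\E^\alpha_tu+\sigma\big)dW,
\qquad X(0)=x\in\R^n,
\end{aligned}
\end{equation}
and the cost of an $\R^m$-valued control $u$ is
\begin{equation}\label{cost}
\begin{aligned}
J_T(u)=\E\int_0^T\Big[&\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\\
&+\langle\bar Q\E^\alpha_tX,\E^\alpha_tX\rangle
+2\langle\bar S\E^\alpha_tX,\E^\alpha_tu\rangle
+\langle\bar R\E^\alpha_tu,\E^\alpha_tu\rangle\\
&+\langle q,X\rangle+\langle\bar q,\E^\alpha_tX\rangle
+\langle r,u\rangle+\langle\bar r,\E^\alpha_tu\rangle\Big]dt.
\end{aligned}
\end{equation}
Let $L^2_{loc}$ denote the progressively measurable processes $f$ with
$\E\int_0^T|f|^2dt<\infty$ for every $T$. The following is a standing assumption.

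\medskip\noindent{\bf (A1)} The matrix coefficients are functions on $\cM$, of
compatible sizes, evaluated at $\alpha(t)$. The matrices $Q,\bar Q,R,\bar R$ are
symmetric, and $b,\sigma,q,\bar q,r,\bar r\in L^2_{loc}$.

\medskip
Let $\cU[0,T]$ be the Hilbert space of square integrable, progressively
measurable controls on $[0,T]$. For each such control, Picard iteration gives a
unique solution of \eqref{state}.

\medskip\noindent{\bf Problem (MF-LQ)$_T$.} Minimize $J_T$ over $\cU[0,T]$.

\medskip
Write $(\bar X_T,\bar u_T)$ for the optimal pair. The \emph{strong turnpike
property} says that, before the end of the horizon, this pair is exponentially
close in mean square to a pair $(\bar X_\infty,\bar u_\infty)$ that does not
depend on $T$. To measure the data, set
\begin{equation}\label{H}
\begin{aligned}
\xi(t)&=\E\big(|b|^2+|\sigma|^2+|q|^2+|\bar q|^2+|r|^2+|\bar r|^2\big)(t),\\
H_\gamma(t)&=e^{-\gamma t}|x|^2+\int_0^\infty e^{-\gamma|t-s|}\xi(s)\,ds .
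\end{aligned}
\end{equation}
Assume stabilizability, positive definite weights and a uniform local bound on
$\xi$; these are (A2)--(A4) below. Mei, Rachev and Wang
\cite[Theorem 4.1]{MRW} showed that then, for $0\le t\le T$,
\begin{equation}\label{MRW}
\E|\bar X_T(t)-\bar X_\infty(t)|^2
+\E\int_0^te^{-\frac{\delta_*}4(t-s)}|\bar u_T-\bar u_\infty|^2ds
\le Ke^{-\frac{\delta_*}8(T-t)}H_{\delta_*/4}(t).
\end{equation}
Here $K$ is independent of $t$ and $T$, and $\delta_*$ is the dissipation rate
of the limit feedback, see \eqref{delta}. Under the same assumptions, with the
same limit pair and the same $\delta_*$, we prove \eqref{MRW} with $3\delta_*/4$
in place of $\delta_*/8$ and with no discount factor on the left.

Turnpike estimates for continuous-time stochastic LQ problems were obtained by
Sun, Wang and Yong \cite{SWY}. Mean-field terms were treated in \cite{SY} and
regime switching in \cite{MWangY}. The usual route is to write $\bar u_T$ in
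feedback form and to show that the differential Riccati equation converges
exponentially fast; the recent papers \cite{BJ,HLWX} also take it. With random
non-homogeneous terms, as in \cite{MRW}, one must in addition compare backward
stochastic differential equations (BSDEs) on $[0,T]$ and on $[0,\infty)$ that
have different coefficients. For this, \cite{MRW} relies on a series of estimates
from \cite{MWangY}. Both comparisons are then fed into the state equation.

We make neither comparison, and we never compute the finite-horizon feedback.
Let $w$ be the deviation of a control from the limit feedback law. Up to a
constant, $J_T$ is a squared $L^2$-norm of $w$ plus terms that see $w$ only
through the state at time $T$. The effect of $w|_{[0,t]}$ on that state is of
order $e^{-\delta_*(T-t)/2}$, so an early deviation can gain very little.

Several ingredients are borrowed. The orthogonal decomposition and the algebraic
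Riccati equation for this model are due to Mei, Wei and Yong \cite{MWeiY}. We
solve that equation by Kleinman's iteration \cite{Kl}; see \cite{DH} for a general
version. The closest precedent for our argument is the deterministic work of
Breiten and Pfeiffer \cite[Section 2.2]{BP}. They first bound the terminal state
and then treat it as a datum in an optimality system that the algebraic Riccati
operator decouples, building on \cite{PZ,TZ}. Exponential weights are used there
and in \cite{GSS}. Centering a stochastic cost at a reference process appears,
in discrete time, in \cite{SOFBG}. Our contribution is to replace the adjoint
equations, which here would be mean-field BSDEs with jumps, by a truncated test
function and one use of the Riesz representation theorem.

Section \ref{sec2} rewrites the problem and lists the assumptions. Section
\ref{sec3} constructs the limit pair. Section \ref{sec4} proves the turnpike
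estimate and the optimality of the limit, and Section \ref{sec5} concludes.
The proofs use only It\^o calculus, linear algebra and elementary Hilbert space
theory.

\section{Reformulation of Problem (MF-LQ)$_T$}\label{sec2}

\subsection{Orthogonal Decomposition}

For square integrable $\cF_t$-measurable vectors, write
$(y,z)=\E\langle y,z\rangle$ and $\|y\|^2=(y,y)$. The maps $\Pi_2=\E^\alpha_t$
and $\Pi_1=I-\Pi_2$ are complementary orthogonal projections. When they are
applied to processes we take progressively measurable versions.

By a \emph{family} we mean a collection of matrices $\Gamma=(\Gamma_k(i))$,
$k=1,2$, $i\in\cM$. Algebraic operations and inequalities between families are
understood for each $(k,i)$ separately. At time $t$ a family acts on random
vectors by
\[
\Gamma y=\Gamma_1(\alpha(t))\Pi_1y+\Gamma_2(\alpha(t))\Pi_2y .
\]
This action is bounded uniformly in $t$. Since $\Pi_k$ commutes with
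multiplication by functions of $\alpha(t)$, it respects products, transposes and
inequalities.

From now on $A$ denotes the family with $A_1=A$, $A_2=A+\bar A$, and likewise for
$B,C,D,Q,S,R$. With $\tilde q=\frac12(q+\Pi_2\bar q)$ and
$\tilde r=\frac12(r+\Pi_2\bar r)$, the problem reads
\begin{align}
dX&=(AX+Bu+b)dt+(CX+Du+\sigma)dW,\qquad X(0)=x,\label{state2}\\
J_T(u)&=\int_0^T\big[(QX,X)+2(SX,u)+(Ru,u)+2(\tilde q,X)+2(\tilde r,u)\big]dt.
\label{cost2}
\end{align}
For a symmetric family $G$, define the families $\Lambda[G]$ and $\widehat G$ by
\[
\Lambda[G]_k(i)=\sum_j\lambda_{ij}G_k(j),\qquad \widehat G_k(i)=G_1(i).
\]

\begin{lemma}\label{ito}
If $dX=f\,dt+g\,dW$ with $f,g\in L^2_{loc}$ and $X(0)\in\R^n$, then $(GX,X)$ is
locally absolutely continuous in $t$, and
\[
\frac d{dt}(GX,X)=(\Lambda[G]X,X)+2(GX,f)+(\widehat Gg,g).
\]
\end{lemma}

\begin{proof}
By independence, $\Pi_2y=\E[y|\cF^\alpha_\infty]$ for $\cF_t$-measurable $y$, and
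$W$ is a Brownian motion for the filtration $(\cF_t\vee\cF^\alpha_\infty)$. So
$\Pi_2$ annihilates $\int_0^tg\,dW$, and the processes $X_k=\Pi_kX$ satisfy
$dX_1=\Pi_1f\,dt+g\,dW$ and $dX_2=\Pi_2f\,dt$. Apply It\^o's formula to
$\sum_k\langle G_k(\alpha)X_k,X_k\rangle$. The local martingales have mean zero
because $\E\sup_{s\le t}|X_k(s)|^2<\infty$.
\end{proof}

\subsection{Stabilizability and the Other Assumptions}

For a family $\Th$ of $m\times n$ matrices, put
\begin{gather*}
A^\Th=A+B\Th,\qquad C^\Th=C+D\Th,\qquad
Q^\Th=Q+S^\top\Th+\Th^\top S+\Th^\top R\Th,\\
\cL_\Th G=\Lambda[G]+GA^\Th+(A^\Th)^\top G+(C^\Th)^\top\widehat GC^\Th .
\end{gather*}
Call $\Th$ a \emph{stabilizer} if $\cL_\Th\Sigma<0$ for some symmetric family
$\Sigma>0$. This is the second of the two equivalent formulations in
\cite[Definition 2.2]{MRW}.

\medskip\noindent{\bf (A2)} A stabilizer exists.

\smallskip\noindent{\bf (A3)} $R>0$ and $Q-S^\top R^{-1}S>0$; that is,
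$\left(\begin{smallmatrix}Q&S^\top\\S&R\end{smallmatrix}\right)>0$.

\smallskip\noindent{\bf (A4)} $\sup_{t\ge0}\int_t^{t+1}\xi(s)\,ds<\infty$.

\medskip
The last two conditions both carry the label (A3) in \cite{MRW}. There $R>0$ is
implicit: it is the positivity constraint in \cite[(2.8)]{MRW} at $t=T$. Summing
over unit intervals shows that, for any $\gamma>0$, (A4) is equivalent to the
boundedness of $H_\gamma$, which is the form used in \cite[(3.8)]{MRW}.

\section{The Limit Control}\label{sec3}

The limit control has the form $\Th X+v$. We construct first $\Th$ and then $v$.

\subsection{Riccati Equation}

For a symmetric family $P\ge0$, let
\begin{gather*}
N(P)=R+D^\top\widehat PD,\qquad
\Th(P)=-N(P)^{-1}(B^\top P+D^\top\widehat PC+S),\\
F(P)=\cL_{\Th(P)}P+Q^{\Th(P)}.
\end{gather*}
The algebraic Riccati equation is $F(P)=0$. Completing the square in $\Th$ gives,
for every $\Th$,
\begin{equation}\label{min}
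\cL_\Th P+Q^\Th=F(P)+(\Th-\Th(P))^\top N(P)(\Th-\Th(P))\ge F(P).
\end{equation}
The next result is known \cite{MWeiY}. We include a proof so that nothing is
imported.

\begin{proposition}\label{are}
Under {\rm(A1)--(A3)}, the equation $F(P)=0$ has exactly one solution $P>0$, and
$\Th(P)$ is a stabilizer.
\end{proposition}

\begin{proof}
We use two facts about symmetric families $G$.

(a) \emph{If $G\ge0$ and $\cL_\Th G<0$, then $G>0$.} Indeed, if $G_k(i)y=0$, then
every term of $y^\top(\cL_\Th G)_k(i)y$ is nonnegative, so $y=0$.

(b) \emph{If $\Th$ is a stabilizer and $\cL_\Th G\le0$, then $G\ge0$.} Otherwise,
for some $c>0$, the family $G+c\Sigma$ is nonnegative and has a singular member,
contrary to (a). In particular $\cL_\Th$ is injective, hence invertible.

Start from any stabilizer $\Th^0$. Given a stabilizer $\Th^j$, solve
$\cL_{\Th^j}P^j+Q^{\Th^j}=0$ and set $\Th^{j+1}=\Th(P^j)$. Since $Q^\Th>0$ for
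all $\Th$, (b) and (a) give $P^j>0$. By \eqref{min},
\[
\cL_{\Th^{j+1}}P^j+Q^{\Th^{j+1}}=F(P^j)\le0 .
\]
Thus $\Th^{j+1}$ is a stabilizer and $\cL_{\Th^{j+1}}(P^j-P^{j+1})\le0$. By (b),
$P^j$ decreases to some $P\ge0$, and passing to the limit gives $F(P)=0$. Then
$\cL_{\Th(P)}P<0$, so $P>0$ by (a), and $\Th(P)$ is a stabilizer. If $P'>0$ is
another solution, \eqref{min} gives $\cL_{\Th(P)}(P-P')\le0$. Hence $P\ge P'$,
and $P=P'$ by symmetry.
\end{proof}

From now on $P$ is this solution, $\Th=\Th(P)$ and $N=N(P)>0$. As in
\cite[(3.5)]{MRW}, let $\delta_*>0$ be any number such that
\begin{equation}\label{delta}
\cL_\Th\Sigma\le-\delta_*\Sigma\qquad\text{for some symmetric family }\Sigma>0 .
\end{equation}
Fix $\gamma\in(0,\delta_*)$ and write $H=H_\gamma$. The letters $K,c$ denote
positive constants that depend only on the matrix coefficients, the generator,
$\Sigma$, $\delta_*$ and $\gamma$.

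\begin{lemma}\label{energy}
Assume {\rm(A1)--(A3)}. Let $dZ=(A^\Th Z+f)dt+(C^\Th Z+g)dW$ with
$f,g\in L^2_{loc}$ and $Z(0)\in\R^n$. If $\omega>0$ is a locally Lipschitz
function with $\omega'\le\gamma\omega$, then for all $t\ge0$
\begin{equation}\label{weighted}
\omega(t)\|Z(t)\|^2+\int_0^t\omega\|Z\|^2ds
\le K\Big(\omega(0)|Z(0)|^2+\int_0^t\omega\big(\|f\|^2+\|g\|^2\big)ds\Big).
\end{equation}
If $f$ and $g$ vanish after time $t$, then
\begin{equation}\label{decay}
\|Z(s)\|\le Ke^{-\delta_*(s-t)/2}\|Z(t)\|,\qquad s\ge t .
\end{equation}
\end{lemma}

\begin{proof}
The function $V=(\Sigma Z,Z)$ is comparable to $\|Z\|^2$. By Lemma \ref{ito} and
\eqref{delta},
\[
V'\le-\delta_*V+2(\Sigma Z,f)+2(\widehat\Sigma C^\Th Z,g)+(\widehat\Sigma g,g).
\]
This gives \eqref{decay}. By Young's inequality it also gives
$(\omega V)'+\frac12(\delta_*-\gamma)\omega V\le K\omega(\|f\|^2+\|g\|^2)$, which
integrates to \eqref{weighted}.
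\end{proof}

\subsection{The Non-Homogeneous Terms}

Define
\[
\varphi=Pb+(C^\Th)^\top\widehat P\sigma+\tilde q+\Th^\top\tilde r,\qquad
\rho=D^\top\widehat P\sigma+\tilde r,
\]
so that $\|\varphi\|^2+\|\rho\|^2\le K\xi$. Write an arbitrary control as
$u=\Th X+\nu$, and add $\frac d{dt}(PX,X)$, given by Lemma \ref{ito}, to the
integrand of \eqref{cost2}. The term quadratic in $X$ has coefficient $F(P)=0$.
The cross term in $X$ and $\nu$ has coefficient
$B^\top P+D^\top\widehat PC+S+N\Th=0$. What remains is
\begin{equation}\label{square}
\begin{aligned}
J_T(u)={}&(Px,x)-(PX(T),X(T))\\
&+\int_0^T\big[(N\nu,\nu)+2(\rho,\nu)+2(\varphi,X)+(\widehat P\sigma,\sigma)\big]dt .
\end{aligned}
\end{equation}
Adding $w$ to $\nu$ adds to the state the solution $Z^w$ of
\[
dZ^w=(A^\Th Z^w+Bw)dt+(C^\Th Z^w+Dw)dW,\qquad Z^w(0)=0 .
\]
We extend each $w\in\cU[0,T]$ by zero, so that $Z^w$ is defined on $[0,\infty)$.
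We now choose $\nu=v$ so that the first variation of the integral in
\eqref{square}, taken over $[0,\infty)$, vanishes.

\begin{proposition}\label{limit}
Under {\rm(A1)--(A4)} there is a unique $v\in L^2_{loc}$ such that
\begin{equation}\label{v}
\int_0^\infty\big[(Nv+\rho,w)+(\varphi,Z^w)\big]dt=0
\qquad\text{for all }T>0,\ w\in\cU[0,T].
\end{equation}
Let $\bar X_\infty$ solve \eqref{state2} with the control
$\bar u_\infty=\Th\bar X_\infty+v$. Then for every $\tau\ge0$
\begin{equation}\label{bound}
\|\bar X_\infty(\tau)\|^2
+\int_0^\infty e^{-\gamma|t-\tau|}\big(\|\bar X_\infty\|^2+\|\bar u_\infty\|^2\big)dt
\le KH(\tau).
\end{equation}
\end{proposition}

\begin{proof}
Let $\omega(t)=e^{-\gamma|t-\tau|}$. Both $\omega$ and $1/\omega$ are admissible
in \eqref{weighted}. The Cauchy--Schwarz inequality and \eqref{weighted} with
weight $1/\omega$ give
\[
\Big(\int_0^\infty|(\varphi,Z^w)|dt\Big)^2
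\le\int_0^\infty\omega\|\varphi\|^2dt\int_0^\infty\omega^{-1}\|Z^w\|^2dt
\le KH(\tau)\int_0^\infty\omega^{-1}\|w\|^2dt .
\]
By the Riesz theorem there is a progressively measurable $\psi$ with
$\int_0^\infty\omega\|\psi\|^2dt\le KH(\tau)$ such that
$\int_0^\infty(\varphi,Z^w)dt=\int_0^\infty(\psi,w)dt$ whenever the right side of
the display is finite. Then $v=-N^{-1}(\psi+\rho)$ satisfies \eqref{v}, and
$\int_0^\infty\omega\|v\|^2dt\le KH(\tau)$. Since \eqref{v} determines $Nv+\rho$
on every $[0,T]$, the process $v$ is unique and does not depend on $\tau$ or
$\gamma$. Finally, \eqref{weighted} with weight $\omega$, $f=Bv+b$ and
$g=Dv+\sigma$ yields \eqref{bound}.
\end{proof}

\begin{remark}\label{same}
This is the limit pair of \cite[(4.2)]{MRW}.\footnote{We read that paper with
four misprints corrected. The diffusion in (1.1) contains $\bar D$, not $\bar B$.
The Riccati equations contain $C_k^\top P_1C_k$, as in (2.5). The closed-loop
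equations for $X_2$ contain $b_2$, as in (2.2). For the cost (1.2), the terms
$q_k,r_k$ in the feedback formulas stand for $\Pi_k\tilde q,\Pi_k\tilde r$.}
The gain there is $\Th$, by the uniqueness in Proposition \ref{are}. The affine
term there is $-N^{-1}(B^\top\eta+D^\top\zeta+\rho)$, where $\eta$ is bounded in
mean square and solves the sum of the two equations in \cite[(3.9)]{MRW}:
\[
d\eta=-\big[(A^\Th)^\top\eta+(C^\Th)^\top\zeta+\varphi\big]dt+\zeta\,dW+\zeta^MdM .
\]
Here $M$ consists of the compensated jumps of $\alpha$. For any such solution and
any $w\in\cU[0,T]$, the product rule gives
\[
\frac d{dt}(\eta,Z^w)=(B^\top\eta+D^\top\zeta,w)-(\varphi,Z^w).
\]
The function $(\eta,Z^w)$ vanishes at $0$ and, by \eqref{decay}, at infinity. So
that affine term satisfies \eqref{v} and equals $v$. This remark only matches the
two statements; no proof below uses it.
\end{remark}

\section{Strong Turnpike Property}\label{sec4}

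\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}. Let $\delta_*$ satisfy \eqref{delta}, and let
$0<\gamma<\delta_*$. Then Problem {\rm(MF-LQ)}$_T$ has a unique optimal pair
$(\bar X_T,\bar u_T)$, and for $0\le t\le T$
\begin{equation}\label{stp}
\begin{aligned}
\E|\bar X_T(t)-\bar X_\infty(t)|^2+\E\int_0^t|\bar u_T-\bar u_\infty|^2ds
&\le Ke^{-\delta_*(T-t)}H_\gamma(T)\\
&\le Ke^{-(\delta_*-\gamma)(T-t)}H_\gamma(t).
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{regret}
0\le J_T(\bar u_\infty)-J_T(\bar u_T)\le KH_\gamma(T).
\end{equation}
The constant $K$ does not depend on $t$, $T$, $x$, $\imath$ or the
non-homogeneous terms.
\end{theorem}

The choice $\gamma=\delta_*/4$ gives \eqref{MRW} with the two improvements
announced. In \cite{MRW} the left side is written as a sum over $k=1,2$, which is
the same quantity because $\|y\|^2=\|\Pi_1y\|^2+\|\Pi_2y\|^2$.

\begin{proof}
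\emph{Step 1: center the cost at the limit pair.} The map
$u\mapsto w=u-\Th X-v$ is a bijection of $\cU[0,T]$. Its inverse is given by
\begin{equation}\label{param}
X=\bar X_\infty+Z^w,\qquad u=\bar u_\infty+\Th Z^w+w .
\end{equation}
Subtract \eqref{square} for $\nu=v$ from \eqref{square} for $\nu=v+w$, and use
\eqref{v}. This gives
\[
J_T(u)-J_T(\bar u_\infty)=a(w,w)-2\ell(w),
\]
where
\begin{align*}
a(w,w')&=\int_0^T(Nw,w')ds-\big(PZ^w(T),Z^{w'}(T)\big),\\
\ell(w)&=\big(P\bar X_\infty(T),Z^w(T)\big)+\int_T^\infty(\varphi,Z^w)ds .
\end{align*}
Since $\gamma<\delta_*$, the Cauchy--Schwarz inequality gives
$\int_T^\infty e^{-\delta_*(s-T)/2}\|\varphi\|ds\le KH(T)^{1/2}$. Together with
\eqref{decay} and \eqref{bound}, this shows that
\begin{equation}\label{ell}
|\ell(w)|\le KH(T)^{1/2}\|Z^w(T)\| .
\end{equation}
By \eqref{weighted} with $\omega=1$, both $a$ and $\ell$ are bounded on
$\cU[0,T]$.

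Now $a(w,w)$ is the part of $J_T(u)$ of degree two in $w$, so it can also be read
off from \eqref{cost2} and \eqref{param}. With $U=\Th Z^w+w$, assumption (A3)
gives
\begin{align*}
a(w,w)&=\int_0^T\big[(QZ^w,Z^w)+2(SZ^w,U)+(RU,U)\big]ds\\
&\ge c\int_0^T\big(\|Z^w\|^2+\|U\|^2\big)ds\ge c'\int_0^T\|w\|^2ds,
\end{align*}
with $c'>0$ independent of $T$. Hence there is a unique minimizer $\bar w$, and
\begin{equation}\label{euler}
a(\bar w,w)=\ell(w)\qquad\text{for all }w\in\cU[0,T].
\end{equation}
Put $\mu(t)=(\int_0^t\|\bar w\|^2ds)^{1/2}$. By \eqref{param} we have
$\bar X_T-\bar X_\infty=Z^{\bar w}$, and \eqref{weighted} with $\omega=1$ gives
\begin{equation}\label{reduce}
\|Z^{\bar w}(t)\|^2+\int_0^t\|\bar u_T-\bar u_\infty\|^2ds\le K\mu(t)^2,
\qquad 0\le t\le T.
\end{equation}
It remains to estimate $\mu(t)$.

\emph{Step 2: test with $\bar w$.} By \eqref{euler}, \eqref{ell} and
\eqref{reduce},
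\[
c'\mu(T)^2\le a(\bar w,\bar w)=\ell(\bar w)\le KH(T)^{1/2}\mu(T).
\]
Therefore $\mu(T)\le KH(T)^{1/2}$, and so
\begin{equation}\label{end}
\|Z^{\bar w}(T)\|\le KH(T)^{1/2}.
\end{equation}
Since $J_T(\bar u_\infty)-J_T(\bar u_T)=\ell(\bar w)$, we also obtain
\eqref{regret}.

\emph{Step 3: test with $w=\bar w\mathbf 1_{[0,t]}$.} The process $Z^w$ agrees
with $Z^{\bar w}$ up to time $t$ and is unforced afterwards. By \eqref{decay} and
\eqref{reduce},
\[
\|Z^w(T)\|\le Ke^{-\delta_*(T-t)/2}\mu(t).
\]
Using $N>0$, then \eqref{euler}, and then \eqref{ell} and \eqref{end}, we get
\begin{align*}
c\,\mu(t)^2\le\int_0^T(N\bar w,w)ds&=\ell(w)+\big(PZ^{\bar w}(T),Z^w(T)\big)\\
&\le KH(T)^{1/2}e^{-\delta_*(T-t)/2}\mu(t).
\end{align*}
Thus $\mu(t)^2\le Ke^{-\delta_*(T-t)}H(T)$, and \eqref{reduce} gives the first
inequality in \eqref{stp}. The second holds because
$H(T)\le e^{\gamma(T-t)}H(t)$, by \eqref{H} and the triangle inequality.
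\end{proof}

\begin{example}
In general, the exponent $\delta_*$ in the first bound of \eqref{stp} cannot be
increased. Take one regime, $n=m=1$, $dX=u\,dt$, $x=0$ and
$J_T(u)=\E\int_0^T(X^2+u^2+2u)dt$. Then $P=1$ and $\Th=-1$, and \eqref{delta}
holds with $\delta_*=2$. Also $\rho=1$, $\varphi=-1$ and
$\int_0^\infty Z^wdt=\int_0^\infty w\,dt$, so $v=0$ and $\bar X_\infty=0$. The
optimal state solves $X''=X$, $X(0)=0$, $X'(T)=-1$, so
$\bar X_T(t)=-\sinh t/\cosh T$. For fixed $t>0$ its square is of exact order
$e^{-2T}$, while $H_\gamma$ is bounded.
\end{example}

Estimate \eqref{regret} also yields the two optimality statements of
\cite[Section 4]{MRW}.

\begin{proposition}
Assume {\rm(A1)--(A4)}.

{\rm(i) (Integrable case.)} If $\int_0^\infty\xi\,dt<\infty$, then $\bar u_\infty$
is the unique minimizer of $J_\infty=\lim_{T\to\infty}J_T$ among the controls with
$\int_0^\infty(\|X\|^2+\|u\|^2)dt<\infty$.

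{\rm(ii) (Local-integrable case.)} The control $\bar u_\infty$ minimizes
$\liminf_{T\to\infty}T^{-1}J_T(u)$ over $u\in L^2_{loc}$, and the minimum is
finite.
\end{proposition}

\begin{proof}
By \eqref{regret}, $J_T(u)\ge J_T(\bar u_\infty)-KH(T)$ for every control $u$.

In (i), $H$ is integrable and tends to zero. Integrating \eqref{bound} in $\tau$
shows that $\bar u_\infty$ is admissible, and letting $T\to\infty$ shows that it
is optimal. It is the only minimizer because the admissible set is affine and
$J_\infty$ is strictly convex on it, by (A3).

In (ii), divide by $T$ and use that $H$ is bounded. By \eqref{bound} and (A4), the
cost of $\bar u_\infty$ over intervals of length at most one is uniformly bounded,
so the minimum is finite.
\end{proof}

\section{Concluding Remarks}\label{sec5}

The proof of Theorem \ref{main} rests on two facts: the cost is coercive uniformly
in $T$, and the limit feedback forgets its input at rate $\delta_*$. The first
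bounds the deviation at time $T$, and the second carries that bound back to time
$t$. The particular structure of the mean-field terms and of the switching matters
only in Section \ref{sec2} and in Proposition \ref{are}. We have not addressed the
convergence of the finite-horizon feedback coefficients, which is studied in
\cite[Section 3]{MRW} and which the turnpike estimate turns out not to need.

\end{document}
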